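# The matrix-vector complexity of functions of several matrices and its application to weighted pseudoinverses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a function of several noncommuting matrices. We study how many matrix-vector products an adaptive randomized algorithm needs to compute $Fb$ to accuracy $\varepsilon$, in exact arithmetic and in the worst case over all dimensions. For every uniformly analytic function of symmetric matrices of norm at most one, we show that this number equals the largest numerical rank of the gradient of $a^\top Fb$, up to a factor $O(\log(1/\varepsilon))$ and a replacement of $\varepsilon$ by a fixed power. We then consider the weighted pseudoinverse with $k$ priority levels and a fixed singular value gap at each level. If all ranks are exact, $O(\log(1/\varepsilon))$ products suffice for fixed $k$. If singular values below a positive threshold are discarded, the complexity is $(\Theta(\log(1/\varepsilon)/k))^k$ once $\log(1/\varepsilon)\ge Ck$, so the cost of a $k$-fold nested iteration is unavoidable. For suitable thresholds, $2^{k-1}$ products are needed even when the condition number and $1/\varepsilon$ are polynomial in $k$. Finally, applying the Karcher mean of three matrices requires $\varepsilon^{-c}$ products, even when their spectra lie in a fixed short interval.

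## 1. Introduction

The generalized least squares problem

$$\min_x\|Lx\|_2\quad\text{s.t.}\quad\|M(Ax-b)\|_2=\min \tag{1.1}$$

ranks two objectives by priority. Eldén [8] showed that its minimum 2-norm solution is $A_{ML}^\dagger b$, where

$$A_{ML}^\dagger=\big(I-(L\mathcal P_{\mathcal N(MA)})^\dagger L\big)(MA)^\dagger M \tag{1.2}$$

is the weighted pseudoinverse. The same construction with $k$ objectives is called lexicographic least squares. It is used in task-priority control [19] and in layered interior point methods [23]. In computations, the pseudoinverses in (1.2) involve rank decisions: small singular values are discarded, either as noise or for regularization [10].

For large problems, one wants a method that uses only matrix-vector products. Li [13] interpreted $A_{ML}^\dagger$ through the Moore–Penrose pseudoinverse of a single operator and obtained gLSQR, a generalization of LSQR [18]. Each step of gLSQR solves a linear system with $A^\top M^\top MA+L^\top L$. Li identified these solves as the main cost and observed that the final error is of the order of the inner tolerance. Two nested, linearly convergent iterations use about $\log^2(1/\varepsilon)$ products, whereas LSQR uses about $\log(1/\varepsilon)$. This leads to two questions. When is the cost of nesting inherent in the problem? Which functions of several matrices have a fast matrix-free method at all?

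For a single matrix, the cost is governed by polynomial approximation. Chewi et al. [6] reduced adaptive algorithms to block Krylov methods. Dereziński, Epperly and Meyer [7] used this reduction to prove lower bounds of optimal order for linear systems; see also [4, 5]. An analytic function of one symmetric matrix never needs more than $O(\log(1/\varepsilon))$ products. With several matrices, a polynomial of degree $m$ can have exponentially many monomials, and the degree no longer measures the cost. Quantum algorithms for such functions are developed in [14], but their query bounds do not transfer to classical products.

In this paper, we show that the cost is measured by the numerical rank of a gradient. For uniformly analytic functions on the unit ball of symmetric tuples, this rank bounds the complexity from below. Up to one logarithm and a power of the tolerance, it also bounds it from above (Theorem 3.4).

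The weighted pseudoinverse is defined on a nonconvex class of inputs. We treat it by the same lower bound method, with separate upper bounds. With exact ranks, nesting can be removed. With any fixed positive truncation threshold and a fixed gap above it, $k$ levels require order $\log^k(1/\varepsilon)$ products (Theorem 4.5). In particular, the truncated form of (1.2) with $M=I$ has complexity $\Theta(\log^2(1/\varepsilon))$. For a range of thresholds, the cost is exponential in $k$ even on polynomially conditioned problems (Theorem 4.6). The gradient criterion also shows that the Karcher mean of three well-conditioned matrices has no matrix-free method of polylogarithmic cost (Theorem 5.2).

Several ingredients come from earlier work. Conditioning a Gaussian matrix on adaptive queries is used in [4, 20], and lower bounds through gradients go back to Baur and Strassen [1]. Nisan [16] related ranks of coefficient matrices to the exact evaluation of noncommutative polynomials, and our approximate version of his construction follows the tensor-train algorithm [17]. The block system in Section 4.1 is of the kind introduced in [3]. The relaxed inner tolerances in Section 4.2 follow the idea of inexact Krylov methods [21].

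Section 2 defines the lexicographic pseudoinverse and the computational model. Section 3 proves the gradient criterion. Section 4 treats weighted pseudoinverses, Section 5 treats the Karcher mean, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the 2-norm, and the norm of a tuple of matrices is the largest norm of its members. We write $\langle D,E\rangle=\operatorname{tr}(D^\top E)$, and $\sigma_j(D)$ for the $j$-th largest singular value. We always take $0<\varepsilon\le1/2$ and put $t=\log(1/\varepsilon)$. Positive constants $c,C$ may change from line to line and never depend on the dimensions.

## 2. Lexicographic least squares and matrix-vector algorithms

Let $\mathbf A=(A_1,\dots,A_k)$ with $A_i\in\mathbb R^{m_i\times n}$, let $b=(b_1,\dots,b_k)$, and write $\mathbf Au=(A_1u,\dots,A_ku)$. Fix $0\le\eta<\sigma<1$. Starting from $x_0=0$ and $P_0=I$, define

$$x_i=x_{i-1}+J_i(b_i-A_ix_{i-1}),\qquad P_i=P_{i-1}-J_iA_iP_{i-1}. \tag{2.1}$$

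Here $J_i$ is the pseudoinverse of $A_iP_{i-1}$ after its singular values in $[0,\eta]$ have been set to zero. We write $x_k=\mathbf A^\ddagger b$.

For $\eta=0$, this is the usual recursion for minimizing $\|A_1x-b_1\|,\dots,\|A_kx-b_k\|$ and finally $\|x\|$, in that order [19]. For $\mathbf A=(MA,L)$ and right-hand side $(Mb,0)$, it gives (1.2).

We denote by $\mathcal C_k(\eta,\sigma)$ the class of tuples with $\|\mathbf A\|\le1$ such that no $A_iP_{i-1}$ has a singular value in $(\eta,\sigma)$. On this class all rank decisions are unambiguous, and $\|J_i\|\le1/\sigma$. Put

$$T_i=P_{i-1}A_i^\top A_iP_{i-1},\qquad E_i=P_{i-1}-P_i.$$

Then $E_i$ is the spectral projector of $T_i$ for the eigenvalues above $\eta^2$.

**Lemma 2.1.** *The vector $\mathbf A^\ddagger b$ is the unique solution of*

$$E_iA_i^\top(A_ix-b_i)=0\quad(1\le i\le k),\qquad P_kx=0. \tag{2.2}$$

*In particular, $\mathbf A^\ddagger\mathbf Au=u-P_ku$.*

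*Proof.* We have $E_iA_i^\top A_iP_i=0$ and $J_i=(E_iT_iE_i)^\dagger E_iA_i^\top$. The $i$-th equation is therefore equivalent to $E_ix=J_i(b_i-A_i(I-P_{i-1})x)$. This is (2.1) with $x_i=(I-P_i)x$. If $b=\mathbf Au$, then $u-P_ku$ satisfies (2.2). ∎

A *matrix-vector algorithm* receives the dimensions and a vector $b$ with $\|b\|\le1$. It accesses the input matrices only by multiplying them, or their transposes, by vectors. It may be adaptive and randomized, and all other measurable computations are free and exact. It has *accuracy $\varepsilon$* on a class if, for every input in the class, its error is at most $\varepsilon$ with probability at least $2/3$. The *complexity* is the least bound on the number of products with which this can be achieved in all dimensions.

All our lower bounds are reductions to the following lemma.

**Lemma 2.2.** *Suppose an algorithm makes at most $d/2$ products with an unknown $W\in\mathbb R^{d\times d}$ or with $W^\top$, and succeeds with probability at least $2/3$ whenever $\|W\|\le h$.*

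1. *If it estimates $\langle D,W\rangle$ within $\xi$, for a fixed matrix $D$, then $\xi\ge h\sigma_d(D)/100$.*
2. *If it estimates $W$ within $\xi\sqrt d$ in the Frobenius norm, then $\xi\ge h/100$.*

*Proof.* Take $W=h\Gamma/(12\sqrt d)$, where $\Gamma$ has independent standard Gaussian entries. Since $\mathbb E\|\Gamma\|\le2\sqrt d$, we have $\|W\|\le h$ with probability at least $5/6$. The algorithm thus succeeds with probability greater than $1/2$.

Let $\Pi_2$ and $\Pi_1$ project onto the orthogonal complements of the vectors multiplied by $W$ and by $W^\top$, respectively. Their coranks sum to at most $d/2$. Each query reveals linear functionals of $\Gamma$ chosen from the earlier answers. By induction, conditionally on the random seed and all answers, $\Gamma$ is a fixed matrix plus $\Pi_1\Gamma'\Pi_2$, with $\Gamma'$ standard Gaussian.

For (1), the matrix $D-\Pi_1D\Pi_2$ has rank at most $d/2$, so $\|\Pi_1D\Pi_2\|_F^2\ge d\sigma_d(D)^2/2$. Hence $\langle D,W\rangle$ is conditionally Gaussian with standard deviation $s\ge h\sigma_d(D)/(12\sqrt2)$. Any estimate succeeds with probability at most $2\xi/(\sqrt{2\pi}\,s)$, which gives the claim.

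For (2), a standard Gaussian vector $g\in\mathbb R^p$ satisfies

$$\mathbb P(\|g-y\|^2\le\theta p)\le(e\theta)^{p/2}\qquad(y\in\mathbb R^p), \tag{2.3}$$

as one sees by multiplying its maximal density by the volume of the ball. The unknown part of $\Gamma$ has dimension $p\ge d^2/2$. If $\xi<h/100$, then (2.3) with $\theta=288\xi^2/h^2$ bounds the success probability by $0.3$, a contradiction. ∎

## 3. A gradient criterion for matrix-vector complexity

Let $\mathcal D$ be the set of tuples $X=(X_1,\dots,X_g)$ of real symmetric matrices, of any common order, with $\|X\|\le1$. For a word $w=i_1\cdots i_j$, put $X^w=X_{i_1}\cdots X_{i_j}$ and $|w|=j$.

**Definition 3.1.** A matrix function $F$ is *uniformly analytic* if there are $B>0$, $\delta\in(0,1]$ and real numbers $f_w$ with the following properties in every dimension. The function $F$ is holomorphic and bounded in norm by $B$ on the complex tuples at distance less than $\delta$ from $\mathcal D$. Its homogeneous Taylor terms at zero are $F_j(X)=\sum_{|w|=j}f_wX^w$.

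Constants in this section depend only on $g,B,\delta$. Let $N_F(\varepsilon)$ be the complexity of computing $F(X)b$ on $\mathcal D$. Let $D_i(X;a,b)$ be the gradient of $a^\top F(X)b$ with respect to $X_i$. That is, it is the symmetric matrix such that $\langle D_i,E\rangle$ is the derivative in each symmetric direction $E$. Define the *gradient rank*

$$r_F(\tau)=\sup\ \#\{j:\sigma_j(D_i(X;a,b))>\tau\},$$

where the supremum is over all $i$, all $X\in\mathcal D$, and all real $a,b$ of norm at most one. Cauchy's estimate bounds the nuclear norm of $D_i$ by $B/\delta$, so $r_F(\tau)\le B/(\delta\tau)$.

First, we show that a gradient of large rank at a single input forces many products.

**Lemma 3.2.** *There is a constant $C$ with the following property. If $D_i(X;a,b)$ has $d$ singular values above $C\sqrt\varepsilon$, then accuracy $\varepsilon$ on the tuples in $\mathcal D$ of the same order as $X$ requires at least $d/4$ products.*

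*Proof.* Let the columns of $U$ be $d$ corresponding orthonormal eigenvectors of $D_i$, and put $h=\sqrt\varepsilon$. For $\|W\|\le h$, replace $X_i$ by

$$(1-h)X_i+\tfrac12U(W+W^\top)U^\top.$$

The resulting tuple $X(W)$ lies in $\mathcal D$ and is within $2h$ of $X$. Taylor's theorem and Cauchy's estimate give

$$a^\top F(X(W))b=a^\top F(X)b-h\langle D_i,X_i\rangle+\langle U^\top D_iU,W\rangle+O(\varepsilon).$$

Each product with $X(W)$ takes at most two products with $W$ or $W^\top$. An algorithm using fewer than $d/4$ products would therefore estimate $\langle U^\top D_iU,W\rangle$ within $O(\varepsilon)$ from at most $d/2$ products. For large $C$, this contradicts Lemma 2.2(1). ∎

For the converse, we pass from gradients at symmetric inputs to Taylor coefficients. Put $\varrho=\delta/6$.

**Lemma 3.3.** *There is an absolute constant $\vartheta>0$ such that, for all $m$, $i$ and $\tau\in(0,1)$, the matrix*

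$$H_i=\big(\varrho^{|u|+|v|}f_{uiv}\big)_{|u|,|v|\le m}$$

*is within $C\tau^\vartheta$ of a matrix of rank at most $16r_F(\tau)+4$.*

*Proof.* Step 1: realize $H_i$ inside a gradient. On the space with orthonormal basis $\{e_w:|w|\le m\}$, let $S_je_w=e_{jw}$ for $|w|<m$ and $S_je_w=0$ for $|w|=m$. Set

$$Z_j=\varrho(S_j^\top\oplus S_j),\qquad a=(e_\emptyset,0),\qquad b=(0,e_\emptyset).$$

The derivative of $a^\top F(Z)b$ with respect to $Z_i$, in an arbitrary direction $E$, is

$$\sum_{u,v}f_{uiv}\,a^\top Z^uEZ^vb=:\langle\Delta,E\rangle.$$

For words of length at most $m$, we have $Z^vb=\varrho^{|v|}(0,e_v)$ and $a^\top Z^u=\varrho^{|u|}(e_{\bar u},0)^\top$, where $\bar u$ is the reversed word. Longer words give zero. Thus $H_i$ is a block of $\Delta$, up to a row permutation.

Step 2: pass to complex symmetric matrices. Let

$$V=\frac1{\sqrt2}\begin{pmatrix}I&\mathrm iI\\I&-\mathrm iI\end{pmatrix},\qquad E^\sharp=V^*(E\oplus E^\top)V.$$

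The matrix $V$ is unitary, and $E^\sharp$ is complex symmetric. Hence $Z^\sharp=Y+\mathrm iY'$ for real symmetric tuples $Y,Y'$ of norm at most $\varrho$. Put $\tilde a=V^\top(a,0)$ and $\tilde b=V^*(b,0)$. Extending the gradient holomorphically, define

$$D(z)=D_i(Y+zY';\tilde a,\tilde b),\qquad|z|<2.$$

Since $\|Y+zY'\|\le\delta/2$, we have $\|D(z)\|\le B_1:=\max\{4,2B/\delta\}$.

On the ball of radius $\delta$, the function $F$ equals $\sum_jF_j$, so it respects direct sums and unitary similarity. Therefore $\langle\Delta,E\rangle=\operatorname{tr}(D(\mathrm i)E^\sharp)$. With $D'=VD(\mathrm i)V^*$, this says

$$\Delta=(D'_{11})^\top+D'_{22}. \tag{3.1}$$

Step 3: continue the rank bound from real $z$ to $z=\mathrm i$. Put $s=4r_F(\tau)+1$. For real $z$, splitting $\tilde a$ and $\tilde b$ into real and imaginary parts writes $D(z)$ as a combination of four real gradients with coefficients of modulus one. Thus $\sigma_s(D(z))\le4\tau$. The function

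$$\sum_{j=1}^{2s}\log\frac{\sigma_j(D(z))}{B_1}=\log\big\|\wedge^{2s}(D(z)/B_1)\big\|$$

is subharmonic or identically $-\infty$. It is nonpositive, and it is at most $s\log\tau$ on $(-2,2)$. Let $2\vartheta$ be the harmonic measure at $\mathrm i$ of this segment in the upper half-disc. The maximum principle bounds the function at $\mathrm i$ by $2\vartheta s\log\tau$. Hence $\sigma_{2s}(D(\mathrm i))\le B_1\tau^\vartheta$, and (3.1) completes the proof. ∎

We can now prove the general criterion.

**Theorem 3.4.** *For every uniformly analytic $F$ there is a constant $C$ such that*

$$\tfrac14\,r_F(C\sqrt\varepsilon)\ \le\ N_F(\varepsilon)\ \le\ C\big(1+r_F(\varepsilon^C)\big)\log(1/\varepsilon). \tag{3.2}$$

*The upper bound is attained by a deterministic method that uses only products and linear combinations with fixed coefficients.*

*Proof.* The lower bound is Lemma 3.2. For the upper bound, fix $m$ and $\tau$, to be chosen below.

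Step 1: compute the homogeneous terms. For $|u|+j\le m$, let $y_{u,j}=(f_{uv})_{|v|=j}\in(\mathbb R^g)^{\otimes j}$. If $u$ is nonempty, this vector is part of a row of some $H_i$, multiplied by at most $\varrho^{-m}$. By Lemma 3.3, there is a subspace $\mathcal V_j$ of dimension at most

$$R=g(16r_F(\tau)+4)+1$$

such that every $y_{u,j}$, including $y_{\emptyset,j}$, is within $\zeta=C\varrho^{-m}\tau^\vartheta$ of $\mathcal V_j$.

Set $\mathcal U_0=\mathbb R$, and let $\mathcal U_j$ be the orthogonal projection of $\mathcal V_j$ onto $\mathbb R^g\otimes\mathcal U_{j-1}$. Let $d_j=\max_u\operatorname{dist}(y_{u,j},\mathcal U_j)$. Since $y_{u,j}=\sum_ie_i\otimes y_{ui,j-1}$, we have

$$d_0=0,\qquad d_j\le\sqrt g\,d_{j-1}+\zeta.$$

It follows that $d_j\le mg^{m/2}\zeta$ for $j\le m$.

For a coefficient vector $y$, put $y(X)=\sum_vy_vX^v$. Suppose $y(X)b$ is known for a basis of $\mathcal U_{j-1}$. Multiplying these vectors by $X_1,\dots,X_g$ determines $y(X)b$ for every $y\in\mathbb R^g\otimes\mathcal U_{j-1}$, and hence for every $y\in\mathcal U_j$. Also, $\|y(X)\|\le g^{j/2}\|y\|$. Thus $gRm$ products give all the vectors $F_j(X)b$, $j\le m$, each within $mg^m\zeta$.

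Step 2: sum the series. The Taylor series need not converge at $X$, so we change variables. Let $\varphi$ map the unit disc conformally onto $\{s:\operatorname{dist}(s,[0,1])<\delta\}$, with $\varphi(0)=0$ and $\varphi'(0)>0$. It has real coefficients, and $z_0=\varphi^{-1}(1)\in(0,1)$.

The function $F(\varphi(z)X)b$ is holomorphic and bounded by $B$ in the disc. Its Taylor polynomial of degree $m$, evaluated at $z_0$, is therefore within $Bz_0^{m+1}/(1-z_0)$ of $F(X)b$. This value equals $\sum_{j\le m}\omega_jF_j(X)b$, where $\omega_j$ is the corresponding value for the function $\varphi^j$. Since $|\varphi|\le2$, we have $|\omega_j|\le2^j/(1-z_0)$.

Using the vectors from Step 1 gives a total error of at most $Cz_0^m+C^m\tau^\vartheta$. We take $m=\lceil C_1t\rceil$ and then $\tau=\varepsilon^{C_2}$, with sufficiently large constants. ∎

In particular, a uniformly analytic function has a matrix-free method of polylogarithmic cost if and only if its gradient rank is polylogarithmic. Combining the two sides of (3.2) also shows that adaptivity and randomization gain at most one logarithmic factor and a power of the tolerance. The logarithm in (3.2) is needed. The inverse of $I+\alpha X_1$, with $0<\alpha<1$, has gradient rank at most two, while positive definite systems require order $\log(1/\varepsilon)$ products [7].

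## 4. Iterative methods for weighted pseudoinverses

Let $N_k(\varepsilon)$ be the complexity of computing $\mathbf A^\ddagger b$ on $\mathcal C_k(\eta,\sigma)$. Theorem 3.4 does not apply directly to this class. We first give two algorithms and then prove lower bounds by computing a derivative. Unless stated otherwise, constants in this section depend only on $\eta$ and $\sigma$.

### 4.1. A single iteration

No inner iteration is needed when the ranks are exact, or when the requested error is well above the truncation threshold.

**Proposition 4.1.** *Let $\chi\ge1$ and $m=\lceil36k^2\chi^6\log(3\sqrt k\chi^3/\varepsilon)\rceil$. For $\mathbf A\in\mathcal C_k(\eta,\sigma)$ with $\|\mathbf A^\ddagger\|\le\chi$, one can compute $\mathbf A^\ddagger b$ within $\varepsilon+O(m^2\eta)$ using $O(k^2m)$ products. The implied constants are absolute.*

*Proof.* First let $\eta=0$, and let $K_i$ be the matrix obtained by stacking $A_1,\dots,A_i$. Then $P_i$ projects onto the null space of $K_i$. By Lemma 2.1, $\mathbf A^\ddagger b$ is the $x$-component of the minimum norm solution of

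$$A_i^\top A_ix-K_{i-1}^\top y_i=A_i^\top b_i,\qquad1\le i\le k,$$

where the second term is absent for $i=1$. Write this system as $\mathcal Kz=f$. We have $\|\mathcal K\|\le2\sqrt k$ and $\|f\|\le1$.

A consistent system with $K_i$ is solved by applying $\mathbf A^\ddagger$ to its right-hand side extended by zeros. Hence $\|K_i^\dagger\|\le\chi$. For any $f'$ in the range of $\mathcal K$, we can therefore write $f_i'=A_i^\top b_i'+K_{i-1}^\top y_i'$ with $\|b_i'\|\le\chi\|f_i'\|$. The vector $x=\mathbf A^\ddagger b'$ has norm at most $\chi^2\|f'\|$, and $A_i^\top A_ix-f_i'$ lies in the range of $K_{i-1}^\top$. We can complete $x$ to a solution of $\mathcal Kz=f'$ with $\|y_i\|\le\chi(\|x\|+\|f_i'\|)$. Thus $\|\mathcal K^\dagger\|\le3\sqrt k\chi^3$.

It follows that $m$ steps of the iteration

$$z_{j+1}=z_j+\tfrac1{4k}\mathcal K^\top(f-\mathcal Kz_j),\qquad z_0=0,$$

give error at most $\varepsilon$. Each step uses $O(k^2)$ products.

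For $\eta>0$, put $\tilde A_i=A_i(I-P_i)$. Then $\|\tilde A_i-A_i\|\le\eta$, and the recursion (2.1) for $\tilde{\mathbf A}$ with threshold zero produces the same $J_i$, $P_i$ and $x_i$. Run the iteration with $\mathbf A$ in place of $\tilde{\mathbf A}$. The two iteration matrices are contractions that differ by $O(\eta)$. The two constant terms have norm at most one and differ by $O(\eta)$. Hence the $m$-th iterates differ by $O(m^2\eta)$. ∎

Since $\|\mathbf A^\ddagger\|\le(1+1/\sigma)^k$, we obtain $N_k(\varepsilon)=O(\log(1/\varepsilon))$ for $\eta=0$ and fixed $k,\sigma$.

### 4.2. A nested iteration

To reach arbitrary accuracy when $\eta>0$, we apply each projector by an iteration that calls the preceding projector.

**Proposition 4.2.** *If $t\ge k$, then $N_k(\varepsilon)\le(Ct/k)^k$.*

*Proof.* Step 1: apply the projectors. Let $\phi_i(s)$ be one plus the least cost of computing $P_iv$ deterministically with error at most $e^{-s}\|v\|$. This function is nondecreasing, and $\phi_0=1$.

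Put $Y=T_i-\frac12(\eta^2+\sigma^2)I$ and $R=I-Y^2$. The gap gives $\|R\|\le\rho^3$ for a constant $\rho\in(0,1)$. The binomial series for $\operatorname{sign}(Y)=Y(I-R)^{-1/2}$ yields

$$P_i=P_{i-1}-\frac12\Big(I+Y\sum_{j\ge0}\gamma_jR^j\Big),\qquad\gamma_j=4^{-j}\binom{2j}j\le1.$$

Applying $Y$ or $R$ to a vector $v$ with error $e^{-s}\|v\|$ costs at most $C\phi_{i-1}(s+C)$.

Let $m=\lceil s/\log(1/\rho)\rceil$ and $w_0=v$. For $j<m$, compute $w_{j+1}$ with

$$\|w_{j+1}-Rw_j\|\le(\rho^2-\rho^3)\rho^{m-j}\|w_j\|.$$

Then $\|w_j\|\le\rho^{2j}\|v\|$, so the $j$-th local error is at most $\rho^{m+j}\|v\|$. Each local error is amplified in $\sum_{j\le m}\gamma_jw_j$ by at most $(1-\rho^3)^{-1}$. The total error, including the tail of the series, is at most $Ce^{-s}\|v\|$. Replacing $s$ by $s+C$ and summing the costs gives

$$\phi_i(s)\le C\int_0^{s+C}\phi_{i-1}(s')\,ds'.$$

By induction, $\phi_i(s)\le C^i(s+Ci)^i/i!$.

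Step 2: apply the pseudoinverses. We have $J_iy=\sum_{j\ge0}(I-T_i)^jE_iA_i^\top y$, and the terms decay like $(1-\sigma^2)^j$. Since $\|I-T_i\|\le1$, local errors in the first $m$ terms accumulate by a factor $O(m^2)$. For $s\ge1$, we can thus compute $J_iy$ within $e^{-s}\|y\|$ at cost $C\phi_i(Cs)+Cs\,\phi_{i-1}(Cs)$.

In (2.1), norms and errors grow by at most a constant factor per level, so $s=t+Ck\le Ct$ suffices. The total cost is at most $\sum_{i\le k}i(Ct)^i/i!\le(C't/k)^k$. ∎

### 4.3. Lower bounds

Let $\eta>0$. We construct problems in which $A_1$ contains an unknown matrix $W$ of order $d=r^k$, and a single solution vector contains all $d$ columns of $W$ to first order. Each level splits the columns into $r$ groups.

Fix $r\ge2$. Put $\sigma_+=\min\{2\sigma,(1+\sigma)/2\}$ and $\sigma_-=(\sigma+\sigma_+)/2$. Choose equally spaced nodes

$$\sigma_-^2=\lambda_1<\dots<\lambda_r=\sigma_+^2,\qquad0=\theta_1<\dots<\theta_r=\eta^2/2,$$

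and let $\Xi_{\mu\nu}=\lambda_\mu/(\lambda_\mu-\theta_\nu)$. Note that $\Xi e_1=\mathbf 1$, the vector of ones. The formula for the inverse of a Cauchy matrix gives

$$|(\Xi^{-1})_{\nu\mu}|=\frac{\prod_l|\lambda_\mu-\theta_l|\,|\lambda_l-\theta_\nu|}{\lambda_\mu|\lambda_\mu-\theta_\nu|\prod_{l\ne\mu}|\lambda_\mu-\lambda_l|\prod_{l\ne\nu}|\theta_\nu-\theta_l|}.$$

Each product in the denominator is at least $(c/r)^{r-1}(r-1)!/2^{r-1}\ge e^{-Cr}$. Hence $\|\Xi\|,\|\Xi^{-1}\|\le e^{Cr}$, and

$$\omega:=\min\Big\{1,\frac{1-\sigma_+}{2\sigma_+\sqrt r\,\|\Xi^{-1}\|}\Big\}\ge e^{-Cr}. \tag{4.1}$$

Let $\mathcal U=\mathbb R^d$, with coordinates indexed by $(\nu_1,\dots,\nu_k)\in\{1,\dots,r\}^k$. Let $\mathcal E_0=\mathbb R^d$ and $\mathcal E_i=\mathbb R^r\otimes\mathcal E_{i-1}$. The space of unknowns is

$$\mathbb R^n=\mathcal E_1\oplus\dots\oplus\mathcal E_k\oplus\mathcal U,\qquad n\le2d^2.$$

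On each $\mathcal E_i$ with $i\ge1$, put $\Lambda=\operatorname{diag}(\lambda_\mu)\otimes I$. For a vector $y$ in $\mathcal E_i$, or a map into $\mathcal E_i$, write $\hat y=(\Xi^{-1}\otimes I)y$. Let $\Theta_i$ be diagonal on $\mathcal U$, with entry $\theta_{\nu_i}$ at the index $(\nu_1,\dots,\nu_k)$. Define $\mathbf A(W)$ by

$$A_i(y_1,\dots,y_k,u)=\begin{cases}\big(\Lambda^{1/2}(y_1-\mathbf 1\otimes Wu),\ \Theta_1^{1/2}u\big),&i=1,\\[2pt]\big(\Lambda^{1/2}(y_i-\omega\,\mathbf 1\otimes\hat y_{i-1}),\ \Theta_i^{1/2}u\big),&i\ge2.\end{cases}$$

Write $\mathbf A^0=\mathbf A(0)$. By (4.1), we have $\|\mathbf A^0\|\le(1+\sigma_+)/2<1$. Also, $\|\mathbf A(W)-\mathbf A^0\|\le\sqrt r\|W\|$.

Let $\mathcal N_i=\mathcal E_{i+1}\oplus\dots\oplus\mathcal E_k\oplus\mathcal U$, and extend $\Theta_i$ and $W$ by zero on the complement of $\mathcal U$. The compression of $(A_i^0)^\top A_i^0$ to $\mathcal N_{i-1}=\mathcal E_i\oplus\mathcal N_i$ is $\Lambda\oplus\Theta_i$. Thus $\mathbf A^0\in\mathcal C_k(\eta,\sigma)$, and its projectors $E_i^0,P_i^0$ are the coordinate projectors onto $\mathcal E_i,\mathcal N_i$.

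The next lemma controls the conditioning of this family and computes its derivative. Let $u_0=d^{-1/2}\mathbf 1\in\mathcal U$, and let $\operatorname{vec}W\in\mathcal E_k$ be the vector formed by stacking the columns of $W$.

**Lemma 4.3.** *For a sufficiently large constant $C$, let $\beta\ge(ke^r)^C$, and let $\mathcal B$ be the ball of radius $1/\beta$ about $\mathbf A^0$ in the space of all tuples of the same sizes.*

1. *We have $\mathcal B\subset\mathcal C_k(\eta,\sigma)$. On $\mathcal B$, the map $\mathbf A\mapsto\mathbf A^\ddagger$ is bounded by $\beta$ and is $\beta$-Lipschitz.*
2. *If $\mathbf A(W)\in\mathcal B$, then its last projector satisfies*

$$\big\|(\Xi^{-1}\otimes I)E_k^0P_ku_0-\omega^{k-1}d^{-1/2}\operatorname{vec}W\big\|\le\beta\|W\|^2. \tag{4.2}$$

*Proof.* Call a quantity *moderate* if it is at most $(ke^r)^C$ for some constant $C$.

Step 1: linearize the equations for the projectors. Consider strictly block upper triangular matrices $Z$, with block rows $Z_i:\mathcal N_i\to\mathcal E_i$. Put $Q=\exp(Z-Z^\top)$ and

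$$\Phi(Z,\mathbf A)=\sum_{i=1}^kE_i^0Q^\top A_i^\top A_iQP_i^0.$$

This matrix is again strictly block upper triangular, and $\Phi(0,\mathbf A^0)=0$. The first two derivatives of $\Phi$ are $O(k)$ for $\|Z\|,\|\mathbf A\|\le1$. Its derivative $\mathcal J$ in $Z$ at $(0,\mathbf A^0)$ has block rows

$$\mathcal J(Z)_i=\Lambda Z_i-Z_i\Theta_i-\omega\Lambda\big(\mathbf 1\otimes\hat Z_{i-1}|_{\mathcal N_i}\big),\qquad\hat Z_0=0.$$

Let $\Pi_{i\nu}$ be the spectral projector of $\Theta_i$ on $\mathcal N_i$ for the eigenvalue $\theta_\nu$. For $Y:\mathcal N_i\to\mathcal E_{i-1}$, define

$$\mathcal S_i(Y)=\sum_{\nu=1}^re_\nu\otimes Y\Pi_{i\nu}.$$

The projectors are mutually orthogonal, so $\|\mathcal S_i(Y)\|\le\|Y\|$.

The Sylvester operator $\mathcal T_i(Z_i)=\Lambda Z_i-Z_i\Theta_i$ has the inverse $R\mapsto\int_0^\infty e^{-s\Lambda}Re^{s\Theta_i}ds$, whose norm is at most $(\sigma^2-\eta^2)^{-1}$. The solution of $\mathcal T_i(Z_i)=\Lambda(\mathbf 1\otimes Y)$ has $\mu$-th block $\sum_\nu\Xi_{\mu\nu}Y\Pi_{i\nu}$. In other words, $\hat Z_i=\mathcal S_i(Y)$. Hence $\mathcal J(Z)=R$ is equivalent to

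$$\hat Z_i=\omega\,\mathcal S_i\big(\hat Z_{i-1}|_{\mathcal N_i}\big)+(\Xi^{-1}\otimes I)\mathcal T_i^{-1}(R_i). \tag{4.3}$$

Since $\omega\mathcal S_i$ is a contraction, we get $\|\mathcal J^{-1}\|\le Ck^2\|\Xi\|\|\Xi^{-1}\|$, which is moderate.

Step 2: solve the nonlinear equations. Let $\beta_0\ge1$ be a moderate bound for $\|\mathcal J^{-1}\|$ and for the first two derivatives of $\Phi$. Suppose $\|\mathbf A\|\le1$ and $\Delta:=\|\mathbf A-\mathbf A^0\|\le1/(8\beta_0^4)$. The map $Z\mapsto Z-\mathcal J^{-1}\Phi(Z,\mathbf A)$ takes the ball of radius $1/(4\beta_0^2)$ into itself and has Lipschitz constant at most $1/2$. Its fixed point is a $2\beta_0^2$-Lipschitz function of $\mathbf A$. By Taylor's theorem,

$$Z=-\mathcal J^{-1}\Phi(0,\mathbf A)+O(\beta_0^6\Delta^2). \tag{4.4}$$

Because $\Phi(Z,\mathbf A)=0$, the compression of $Q^\top A_i^\top A_iQ$ to $\mathcal E_i\oplus\mathcal N_i$ is block diagonal. It is within $O(\beta_0^2\Delta)$ of $\Lambda\oplus\Theta_i$. For $\mathbf A\in\mathcal B$, its first block therefore has spectrum above $\sigma^2$, and its second block has spectrum below $\eta^2$. Induction on $i$ gives $P_i=QP_i^0Q^\top$ and $\mathbf A\in\mathcal C_k(\eta,\sigma)$.

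Step 3: bound the pseudoinverse. Lemma 2.1 gives

$$\mathbf A^\ddagger b=T^{-1}\sum_iE_i^0Q^\top A_i^\top b_i,\qquad T=\sum_iE_i^0Q^\top A_i^\top A_i+P_k^0Q^\top.$$

At $\mathbf A^0$, the equation $T(y,u)=f$ reads

$$u=f_{k+1},\qquad\hat y_i=\omega\,e_1\otimes\hat y_{i-1}+(\Xi^{-1}\otimes I)\Lambda^{-1}f_i,\qquad\hat y_0=0,$$

because $\Xi^{-1}\mathbf 1=e_1$. Thus $\|T^{-1}\|$ is moderate at $\mathbf A^0$. The matrices $T$ and $Q$ have moderate Lipschitz constants, so a Neumann series proves (1).

Step 4: compute the derivative in $W$. The only nonzero block row of $\Phi(0,\mathbf A(W))$ is the first, which equals $-\Lambda(\mathbf 1\otimes W)$. By (4.3), the linear term in (4.4) satisfies

$$\hat Z_k=\omega^{k-1}\sum_{\nu_1,\dots,\nu_k}e_{\nu_k}\otimes\dots\otimes e_{\nu_1}\otimes W\Pi_{1\nu_1}\cdots\Pi_{k\nu_k}.$$

On $\mathcal U$, each product of projectors selects one coordinate. Hence this linear term maps $u_0$ to $\omega^{k-1}d^{-1/2}\operatorname{vec}W$. Finally, $P_k=QP_k^0Q^\top$ gives $E_k^0P_ku_0=Z_ku_0+O(\|Z\|^2)$. Together with (4.4), this proves (2). ∎

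**Proposition 4.4.** *With the constant in Lemma 4.3 large enough, accuracy $\varepsilon\le\omega^{2k}\beta^{-4}$ on $\mathcal B$ requires at least $\lfloor r^k/2\rfloor$ products with $A_1$ or $A_1^\top$.*

*Proof.* We may assume $\beta\ge\max\{200\sqrt r,\sqrt k\|\Xi^{-1}\|\}$. Put $h=\omega^{k-1}\beta^{-2}$. Then $\varepsilon\le h^2$, and $\mathbf A(W)\in\mathcal B$ whenever $\|W\|\le h$.

Run the algorithm on $\mathbf A(W)$ with $b=\mathbf A(W)u_0/\sqrt k$. Forming $b$ takes one product with $W$. Each product with $A_1$ or $A_1^\top$ takes one product with $W$ or $W^\top$, and the other matrices are known. By Lemma 2.1, the output determines $P_ku_0$ within $\sqrt k\,\varepsilon$. By (4.2), it determines $W$ with Frobenius error at most

$$\sqrt d\,\omega^{1-k}\beta(\varepsilon+h^2)\le\frac{2h}\beta\sqrt d.$$

Since $2/\beta<1/100$, Lemma 2.2(2) shows that the number $q$ of products with $A_1$ or $A_1^\top$ satisfies $q+1>d/2$. ∎

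Taking $r$ large shows that the nested iteration has the optimal order.

**Theorem 4.5.** *Let $0<\eta<\sigma<1$. There are constants $c,C>0$ such that, for all $k\ge1$ and all $\varepsilon$ with $\log(1/\varepsilon)\ge Ck$,*

$$\Big(\frac{c\log(1/\varepsilon)}k\Big)^k\ \le\ N_k(\varepsilon)\ \le\ \Big(\frac{C\log(1/\varepsilon)}k\Big)^k.$$

*The lower bound holds even if $b_2=\dots=b_k=0$ and only products with $A_1$ and $A_1^\top$ are counted.*

*Proof.* The upper bound is Proposition 4.2. For the lower bound, take $\beta=(ke^r)^C$. By (4.1), $\omega^{2k}\beta^{-4}\ge e^{-C_1rk}$. Choose $r=\lfloor t/(2C_1k)\rfloor$, which is at least two by hypothesis. Proposition 4.4 shows that accuracy $\sqrt\varepsilon$ on $\mathcal B$ already requires $\lfloor r^k/2\rfloor\ge(ct/k)^k$ products with $A_1$ or $A_1^\top$.

It remains to move the right-hand side into the first level. On $\mathcal B$ we have $\|\mathbf A\|\le1-\gamma$ for a constant $\gamma>0$. Introduce new unknowns $s=(s_2,\dots,s_k)$ and put

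$$\tilde A_1(x,s)=(A_1x,s),\qquad\tilde A_i(x,s)=A_ix-\gamma s_i\quad(i\ge2).$$

Take $\tilde b_1=(\gamma b_1,b_2,\dots,b_k)$ and $\tilde b_i=0$ for $i\ge2$. The new tuple lies in $\mathcal C_k(\eta,\sigma)$, with projectors $P_i\oplus0$ for $i\ge1$. By (2.1), the $x$-component of its solution is $\gamma\mathbf A^\ddagger b$. Since $\varepsilon/\gamma\le\sqrt\varepsilon$ for large $t$, the lower bound transfers. ∎

For $k=2$, the theorem concerns formula (1.2) itself, with $M=I$ and both pseudoinverses truncated. Its complexity is $\Theta(\log^2(1/\varepsilon))$ for every fixed $\eta\in(0,\sigma)$, although it is $O(\log(1/\varepsilon))$ at $\eta=0$.

Taking $r=2$ gives an obstruction that requires neither exponentially small error nor exponentially large sensitivity.

**Theorem 4.6.** *Suppose $0<\eta<\sigma<1$ and $200\sigma^3\le\eta^2$. There is a constant $C$ such that, for every $k\ge2$, the class $\mathcal C_k(\eta,\sigma)$ contains a ball of radius $k^{-C}$, with $n\le2\cdot4^k$, on which:*

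1. *the map $\mathbf A\mapsto\mathbf A^\ddagger$ is bounded by $k^C$ and is $k^C$-Lipschitz;*
2. *accuracy $k^{-4C}$ requires at least $2^{k-1}$ products.*

*Proof.* The hypothesis implies $\sigma<1/200$. For $r=2$, the nodes are $\lambda_1=9\sigma^2/4$, $\lambda_2=4\sigma^2$ and $\theta_2=\eta^2/2$. Therefore $|\det\Xi|\ge7\eta^2/(72\sigma^2)$ and $\|\Xi\|_F\le7/3$, so $\|\Xi^{-1}\|\le24\sigma^2/\eta^2$. Substituting in (4.1) gives $\omega=1$. Now apply Lemma 4.3 and Proposition 4.4 with $\beta=k^C$. ∎

The hypothesis allows any ratio $\eta/\sigma\in(0,1)$, provided $\sigma$ is small enough. With exact ranks, Proposition 4.1 shows that a polynomial bound on $\|\mathbf A^\ddagger\|$ gives polynomial cost. The exponential cost in Theorem 4.6 is therefore caused by the truncation.

## 5. Application to the Karcher mean

In Section 4, the complexity grows because the number of matrices grows. We now show that three matrices can already require more than every power of $\log(1/\varepsilon)$.

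The Karcher mean, or least squares mean, of positive definite matrices $B_1,B_2,B_3$ is the unique positive definite solution $\mathsf G$ of

$$\sum_{i=1}^3\log\big(\mathsf G^{-1/2}B_i\mathsf G^{-1/2}\big)=0; \tag{5.1}$$

see [2, 15]. It is monotone in each argument [12]. For two matrices the mean is $B_1(B_1^{-1}B_2)^{1/2}$, and methods for applying it to a vector are studied in [9]. For spectra in a fixed positive interval, a polynomial approximation with inner solves applies the two-matrix mean in $O(\log^2(1/\varepsilon))$ products.

We need a pair of symmetric matrices with no nearly invariant subspace. This is a version of a quantum expander [11].

**Lemma 5.1.** *For all large $n$ there are real symmetric $S_1,S_2$ of order $n$ and norm at most one such that*

$$\sum_{i=1}^2\|(I-P)S_iP\|_F^2\ge c\,m$$

*for every orthogonal projector $P$ of rank $m\le n/2$. The constant $c$ is absolute.*

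*Proof.* Take two independent matrices from the Gaussian orthogonal ensemble, with off-diagonal variance $1/n$. With probability tending to one, their norms are at most 3. Fix $P$ and put $p=m(n-m)$. The sum in the statement is distributed as $\chi^2_{2p}/n$. By (2.3), it is below $\theta^2m$ with probability at most $(e\theta^2)^p$.

By Szarek's bound [22], the projectors of rank $m$ have a $(\theta/20)$-net in the 2-norm with at most $(C/\theta)^p$ elements. For a small absolute $\theta$, a union bound over these nets and over $m$ shows that, with probability tending to one, the sum is at least $\theta^2m$ on every net. The square root of the sum is $12\sqrt m$-Lipschitz on the projectors of rank $m$. It is therefore at least $0.4\,\theta\sqrt m$ on all of them. Dividing the matrices by 3 finishes the proof. ∎

**Theorem 5.2.** *Fix $\alpha\in(0,1)$. There is $C=C(\alpha)$ such that, for all large $n$, computing $\mathsf Gb$ to accuracy $n^{-C}$ for all symmetric triples of order $n$ with spectra in $[1-\alpha,1+\alpha]$ requires at least $n/8$ products. Consequently, the complexity over all dimensions is at least $\varepsilon^{-c}$ for small $\varepsilon$, where $c=c(\alpha)>0$.*

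*Proof.* We may decrease $\alpha$, since this shrinks the class.

Step 1: verify uniform analyticity. The map $G\mapsto G+\frac13\sum_i\log(G^{-1}B_i)$ has zero derivative in $G$ at $G=B_i=I$. For complex $B_i$ close to $I$, it is therefore a contraction of a ball about $I$, with radii independent of $n$. Its iterates from $I$ converge uniformly. They are power series in the $B_i-I$ with real scalar coefficients, and each iteration fixes the terms of one more degree.

For symmetric inputs, monotonicity gives $\|\mathsf G-I\|\le\alpha$, so the fixed point is $\mathsf G$. Hence the mean of $I+\alpha X_1,I+\alpha X_2,I+\alpha X_3$ is uniformly analytic for small $\alpha$.

Step 2: compute a gradient. Multiply the matrices of Lemma 5.1 by $\alpha/4$. Put $S_3=-S_1-S_2$ and $B_i=e^{S_i}$. These inputs are admissible, and $\mathsf G=I$. Let $\operatorname{ad}_i(Z)=S_iZ-ZS_i$ and

$$\mathcal H=\sum_{i=1}^3\psi(\operatorname{ad}_i),\qquad\psi(x)=\frac x2\coth\frac x2=1+\sum_{l\ge1}\frac{2x^2}{x^2+4\pi^2l^2}.$$

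In the Frobenius inner product, $\mathcal H$ is self-adjoint with spectrum in $[3,4]$, and $\mathcal H(I)=3I$. Differentiating (5.1) shows that a perturbation $E$ of $B_1$ changes $\mathsf G$ to first order by $\mathcal H^{-1}\mathcal L(E)$, where

$$\mathcal L(E)=\int_0^\infty(B_1+sI)^{-1}E(B_1+sI)^{-1}ds.$$

For a unit vector $b$, the gradient of $b^\top\mathsf Gb$ with respect to $B_1$ is thus $\mathcal L(Y)$, where $Y=\mathcal H^{-1}(bb^\top)$.

Step 3: show that the eigenvalues of $Y$ decay slowly. Let $y_1\ge\dots\ge y_n$ be these eigenvalues, with orthonormal eigenvectors $v_j$. For $j\ne l$, put

$$w_{jl}=-\langle v_jv_j^\top,\mathcal H(v_lv_l^\top)\rangle.$$

We claim that $w_{jl}\ge0$. In an eigenbasis of $S_i$, with eigenvalues $s_p$, the $i$-th contribution is $-\sum_{p,q}\psi(s_p-s_q)\mu_p\mu_q$, where $\mu_p=(v_j)_p(v_l)_p$. Since $\sum_p\mu_p=0$, constants in $\psi$ contribute nothing. Each term of the series for $-\psi$ is a constant plus a positive multiple of $(x^2+a^2)^{-1}$, with $a>0$. This is a positive definite function, which proves the claim.

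The diagonal entries of $\mathcal H(Y)=bb^\top$ in the basis $v_j$ give

$$\Big(3+\sum_{l\ne j}w_{jl}\Big)y_j-\sum_{l\ne j}w_{jl}y_l=(v_j^\top b)^2\ge0.$$

Taking $j=n$ shows that $y_n\ge0$. The factor in parentheses is at most 4, so

$$4y_j\ge\sum_{l\ne j}w_{jl}y_l. \tag{5.2}$$

Let $P$ project onto $v_1,\dots,v_m$, where $m\le n/2$. Since $\psi(x)-1\ge x^2/21$ for $|x|\le1$, Lemma 5.1 gives

$$\sum_{j>m\ge l}w_{jl}=\langle P,\mathcal H(P)-3P\rangle\ge\frac1{21}\sum_i\|S_iP-PS_i\|_F^2\ge c\,m.$$

Put $\tau_m=\sum_{j>m}y_j$. Summing (5.2) over $j>m$ yields $4\tau_m\ge c\,m\,y_m$. Hence $\tau_{m-1}\le(1+C/m)\tau_m$. Since $\tau_0=\operatorname{tr}Y=1/3$, we get $\tau_m\ge(em)^{-C}/3$. Taking $m=\lfloor n/2\rfloor$ and using $y_{m+1}\ge\tau_m/n$, we find that more than $n/2$ eigenvalues of $Y$ exceed $n^{-C'}$.

Step 4: apply the criterion. Put $R_s=(B_1+sI)^{-1}$ and $R=\int_0^1R_s\,ds\succeq I/3$. Since $Y\succeq0$,

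$$\mathcal L(Y)\succeq\int_0^1R_sYR_s\,ds=RYR+\int_0^1(R_s-R)Y(R_s-R)\,ds\succeq RYR.$$

The gradient with respect to $X_1$ is $\alpha\mathcal L(Y)$. It therefore has more than $n/2$ singular values above $\alpha n^{-C'}/9$. Lemma 3.2 completes the proof. ∎

Because $r_F(\tau)=O(1/\tau)$, Theorem 3.4 gives $N_F(\varepsilon)\le\varepsilon^{-C}$ for every uniformly analytic function. Up to the value of the exponent, the Karcher mean is thus as hard as any such function can be.

## 6. Conclusion

For uniformly analytic functions of several symmetric matrices, the numerical rank of the gradient determines the matrix-vector complexity up to one logarithm and a power of the tolerance. Derivatives also explain the cost of inner iterations for weighted pseudoinverses. With exact ranks, a single linearly convergent iteration suffices. With truncated ranks, each priority level contributes a further factor $\log(1/\varepsilon)$, and the cost can be exponential in the number of levels on polynomially conditioned problems.

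These are worst-case results for matrix-vector access, and they do not restrict methods that factorize the matrices. We have not determined the sharp dependence on $\eta$ and $\sigma$ in Theorem 4.5, or the best exponent in Theorem 5.2.
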